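# Optimal Perturbations for Online Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow the perturbed leader turns an offline solver into an online learner by adding noise to its objective. When each action selects at most $m$ out of $d$ components, the standard regret guarantee for this method exceeds the minimax rate by a factor of $\sqrt m$. Neu and Bartók asked whether better noise can remove this factor. We show that it cannot, and we determine the best achievable guarantee up to absolute constants for all $m$, all $d\ge 2m$, and all horizons $T$. It is $m\,d^{1/4}\sqrt T$ for $d\le m^2$ and $m^{3/2}\sqrt{T\ln(ed/m^2)}$ for $d>m^2$, unless the trivial bound $mT$ is smaller. The lower bound holds for arbitrary loss-independent noise, which may be correlated, heavy-tailed, time-varying, and tailored to the action set. The upper bound is attained by bounded noise with independent coordinates.

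## 1 Introduction

Many repeated decisions involve a combinatorial object, such as a route, a ranking, or an assignment. A decision-maker often has a solver that finds the best object for known costs, but must commit to a choice before the costs are revealed. Running the solver on past costs is not enough, because its output can change abruptly and an adversary can exploit each change.

*Follow the perturbed leader* addresses this problem by adding noise to the past costs [Hannan, 1957; Kalai and Vempala, 2005]. The output remains feasible, and its distribution moves gradually with the data. Each round takes a single call to the solver.

What this simplicity costs is less well understood. If actions contain at most $m$ out of $d$ components, mirror descent attains the minimax regret $O(m\sqrt{T\ln(d/m)})$ [Koolen et al., 2010; Audibert et al., 2014]. Neu and Bartók [2013, 2016] proved the bound $O(m^{3/2}\sqrt{T\ln(d/m)})$ for exponential noise and left open whether another perturbation closes the gap. A negative answer must account for every probability distribution on $\mathbb R^d$.

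### 1.1 Our work

Let $\mathcal R(m,d,T)$ be the regret of the best perturbed leader on the worst action set, where the noise is chosen *after* the action set. Define

$$
\Psi=\begin{cases}\sqrt d & \text{if } d\le m^2,\\ m\ln(ed/m^2) & \text{if } d>m^2.\end{cases}
$$

**Theorem 1.** *There is an absolute constant $c>0$ such that for all integers $m\ge1$, $d\ge 2m$ and $T\ge1$,*

$$
c\,m\min\{T,\sqrt{\Psi T}\}\;\le\;\mathcal R(m,d,T)\;\le\;6\,m\min\{T,\sqrt{\Psi T}\}.
$$

The following table shows the order of regret divided by $\sqrt T$ for long horizons.

| | $d=2m$ | $d=m^2$ | $d\ge m^3$ |
|---|---|---|---|
| Minimax | $m$ | $m\sqrt{\ln m}$ | $m\sqrt{\ln d}$ |
| Upper bound of Neu and Bartók | $m^{3/2}$ | $m^{3/2}\sqrt{\ln m}$ | $m^{3/2}\sqrt{\ln d}$ |
| Best perturbed leader (Theorem 1) | $m^{5/4}$ | $m^{3/2}$ | $m^{3/2}\sqrt{\ln d}$ |

#### 1.1.1 Limitations of perturbed leaders

For $d\ge m^3$, the entire factor $\sqrt m$ is unavoidable. We prove the lower bound by constructing one action set on which every noise vector has one of two defects. If many of its entries are large, it hides a good action from the learner. Otherwise, it fails to smooth most of the many transitions that we plant in the set.

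The second statement is the main difficulty. Noise of unit size can easily change the value of an action by $\sqrt m$, and comparing two individual actions therefore suggests only the exponent $5/4$. We instead construct pairs of *families* of actions. When $d\ge m^2$, their perturbed optimal values typically differ by $O(1)$, and the difference shrinks further as $d$ grows.

#### 1.1.2 An optimal perturbation

For $d\le m^2$, a smooth bounded distribution is optimal. For $d>m^2$, we cap exponential noise at a random height, chosen so that about $m^2$ coordinates reach the cap. Neither distribution uses any information about the action set beyond $m$ and $d$.

### 1.2 Related work

Kalai and Vempala [2005] gave the basic analysis of perturbed leaders, which yields regret $O(m\sqrt{dT})$ in our setting. Later work studied random-walk noise [Devroye et al., 2013], the connection to regularization [Abernethy et al., 2014], and anisotropic Gaussian noise [arXiv:2612.49037]. A factor $d^{1/4}$ is familiar from randomized smoothing [Duchi et al., 2012; Hazan, 2019, Chapter 5], and our upper bound for $d\le m^2$ is a routine variant of that argument. For $d>m^2$ we combine it with the stability argument of Neu and Bartók [2016].

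The closest lower bound is due to Cohen and Hazan [2015], who treat a class of log-concave perturbations. Our result makes no assumption on the shape of the noise and identifies the rate in all parameters. Audibert et al. [2014] showed that exponential weights is suboptimal for combinatorial actions. We follow their plan of using one loss sequence against slow learners and an oscillating sequence against fast ones. For bandit feedback, Wei [2026] identifies an obstacle to the analysis of fixed perturbations and uses adaptive ones.

Our construction also draws on two ideas from outside online learning. The extreme value of exponentially many independent energies fluctuates very little, as in the random energy model [Derrida, 1981]. Charging a logarithmic price for the position in a random list simulates exponential tilting, as in the Poisson functional representation [Li and El Gamal, 2018].

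### 1.3 Setup and basic notation

An action set is a nonempty set $X\subseteq\{0,1\}^d$ with $\|x\|_1\le m$ for all $x\in X$. Losses $\ell_1,\dots,\ell_T\in[0,1]^d$ are fixed in advance, and $\ell_t$ is revealed after round $t$. Write $L_t=\ell_1+\dots+\ell_t$.

A *perturbed leader* draws $Z_t$ from a distribution $\mu_t$ on $\mathbb R^d$ and plays

$$
x_t\in\arg\min_{x\in X}\;\langle L_{t-1}+Z_t,\,x\rangle .
$$

The distributions may depend on $X$, $T$ and $t$, but not on the losses. We assume no moments, densities, or independence across coordinates or rounds. Ties may be broken by any rule that does not use current or future losses. The regret is

$$
\sup_{\ell_1,\dots,\ell_T}\Big(\mathbb E\sum_{t=1}^T\langle\ell_t,x_t\rangle-\min_{x\in X}\langle L_T,x\rangle\Big).
$$

We obtain $\mathcal R(m,d,T)$ by taking the infimum over perturbed leaders and then the maximum over $X$.

## 2 Limitations of perturbed leaders

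We first describe the action set and then examine the two ways in which noise can fail on it. Complete proofs are in Appendix A.

### 2.1 An action set with hidden switches

**Setup 1.** Fix integers $b\ge1$ and $r\ge r_0$, where $r_0$ is a sufficiently large absolute constant. Let $n=20r$, and let $A=[b]\times\{\pm1\}$ be an alphabet of size $q=2b$. A *word* $x=(u,y)$ consists of a *key* $u\in A^n$ and a *body* $y\in A^n$. Encoding each of its $2n$ slots by an indicator vector gives a binary vector with $2n$ ones in dimension $N=2nq$. We write $\operatorname{dist}$ for the number of slots in which two strings differ. Set

$$
\lambda=\max\Big\{1,\Big\lfloor\tfrac12\log_2\tfrac bn\Big\rfloor\Big\},\qquad K=2^\lambda,\qquad \gamma=1+K\sqrt{n/b},\qquad \varepsilon=\frac{6000\,\gamma}{\lambda n}.
$$

If $b\ge4n$ then $\gamma\le2$, and otherwise $K=2$. Hence $\gamma\le1+2\sqrt n$, and we may assume $\varepsilon\le1/4$.

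For a sign array $s\in\{\pm1\}^{n\times b}$, let $\mathcal D_s$ be the following distribution over bodies: each slot $j$ independently draws a uniform $i\in[b]$ and takes the symbol $(i,s_{ji})$.

A random *switch* $g$ consists of:

- a center $w\in A^n$, a sign array $s$, and an offset $\kappa\in\{0,\dots,\lambda-1\}$, all uniform and independent;
- two lists $c_1^+,c_2^+,\ldots\sim\mathcal D_s$ and $c_1^-,c_2^-,\ldots\sim\mathcal D_{-s}$, whose entries are independent given $(w,s,\kappa)$.

The switch defines two sets of words,

$$
X_g^\pm=\bigcup_{k=0}^{r}\Big\{(u,y):\ \operatorname{dist}(u,w)=r+k,\ \ \operatorname{dist}(y,c_i^\pm)\le r\ \text{ for some } i\le 2^\kappa K^k\Big\}.
$$

Each further step away from the center thus unlocks $K$ times as many list entries. The $r$ free edits in the body, and the first $r$ changes in the key, absorb outlying entries of the noise.

In body slot $j$, give the symbol $(i,\sigma)$ the sign $\sigma s_{ji}$. Let $h_g(y)$ be the sum of the signs in $y$. Then $|h_g|\le n$ and

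$$
h_g\ge0.9n\ \text{ on }X_g^+,\qquad h_g\le-0.9n\ \text{ on }X_g^-. \tag{1}
$$

Finally, let $F_g$ be the set of all words with $\operatorname{dist}(u,w)>2r$. A finite family $\mathcal G$ of switches defines the action set

$$
X=\bigcup_{g\in\mathcal G}\big(X_g^+\cup X_g^-\big)\ \cup\ \bigcap_{g\in\mathcal G}F_g. \tag{2}
$$

### 2.2 Abrupt responses under small noise

A noise vector $Z\in\mathbb R^N$ assigns a cost $Z_j(\alpha)$ to each symbol $\alpha$ in each slot $j$.

**Property 1 (Quiet noise).** A symbol $\alpha$ is *$\tau$-heavy* in slot $j$ if $Z_j(\alpha)>\tau+\min_{\alpha'}Z_j(\alpha')$. The vector $Z$ is *$\tau$-quiet* if a uniformly random word contains at most $r/20$ such symbols in expectation.

Quiet noise may still have arbitrarily large entries. We show that it nevertheless lets a small tilt of the objective move the minimizer from one side of a switch to the other.

**Property 2 (Decisive switch).** A switch $g$ is *decisive* for $Z$ if, for both signs $\sigma$, every minimizer of

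$$
\operatorname{dist}(u,w)-\sigma\varepsilon\,h_g(y)+\langle Z,x\rangle \tag{3}
$$

over $X_g^+\cup X_g^-\cup F_g$ belongs to $X_g^\sigma$.

**Proposition 2.** *For every $0.01$-quiet $Z$, a random switch is decisive for $Z$ with probability at least $0.95$.*

*Proof sketch.* The key charges about $\log_K i$ for access to the $i$th list entry. As a result, the optimal value on each side behaves like a soft minimum over $\mathcal D_{\pm s}$ at temperature of order $1/\lambda$. A single sign of $s$ changes the logarithm of the corresponding partition function by at most $K/b$. The two sides therefore agree up to $O(\gamma/\lambda)$, and the tilt in (3) outweighs this difference. ∎

The learner chooses the noise after seeing $X$, so we need one family that works for all noise vectors at once.

**Proposition 3.** *There is a family $\mathcal G$ of $600N^2$ switches such that:*

*a) any two centers are at distance more than $5r$;*

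*b) a uniformly random key is at distance more than $5r$ from all centers with probability at least $0.99$;*

*c) for every $0.01$-quiet $Z$, at least $90\%$ of the switches are decisive for $Z$.*

From now on, $X$ is the set (2) for this family. By part a), every $g\in\mathcal G$ satisfies

$$
X_g^+\cup X_g^-\ \subseteq\ X\ \subseteq\ X_g^+\cup X_g^-\cup F_g. \tag{4}
$$

The conclusion of Property 2 therefore also holds for minimizers over $X$.

### 2.3 Inaccurate responses under large noise

Noise that is not quiet keeps the learner away from a typical good action. A *probe* $x^\circ$ is a uniformly random word, conditioned on its key being at distance more than $5r$ from all centers. All words within distance $3r$ of a probe belong to $X$.

**Proposition 4.** *Let $\tau>0$ and suppose that $Z$ is not $\tau$-quiet. With probability at least $1/2$ over the probe, every minimizer of $\tau\operatorname{dist}(x,x^\circ)+\langle Z,x\rangle$ over $X$ is at distance at least $r/40$ from $x^\circ$.*

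### 2.4 Trade-off between accuracy and stability

Suppose that the noise has scale $\Delta$. By Proposition 4, a probe causes regret of order $n\Delta$. By Proposition 3, oscillating across a switch causes regret of order $nT/(1+\varepsilon\Delta)$. The next result balances these terms, even when the noise changes from round to round.

**Proposition 5.** *There is an absolute constant $c_1>0$ such that, for every $T\ge4$, every perturbed leader on $X$ has regret at least $c_1n\min\{T,\sqrt{T/\varepsilon}\}$.*

Taking $n$ of order $m$ and $b$ of order $d/m$ gives $1/\varepsilon=\Omega(\Psi)$, and hence the lower bound in Theorem 1. The argument also covers some data-dependent tuning, including learning rates computed from the $\ell_p$ norms of past losses.

**Corollary 6.** *The lower bound in Theorem 1 continues to hold, with a smaller constant, if $\mu_t$ is any function of $(\ell_1,\dots,\ell_{t-1})$ that is unchanged when one permutation of the coordinates is applied to all of these vectors.*

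**Remark.** The losses are linear, so averaging any number of draws from a perturbed leader leaves its expected regret unchanged. The lower bound applies to such averages as well.

## 3 An optimal perturbation

Exponential noise has a stability guarantee that depends on $m$, but its largest entries are of order $\ln d$. Smooth bounded noise has small entries, but its stability guarantee depends on $\sqrt d$. We use the first kind for most coordinates and the second kind for the largest ones.

Let $E_1,\dots,E_d$ be standard exponential variables, and let $B_1,\dots,B_d$ have density $\cos^2(\pi v/2)$ on $[-1,1]$, all independent. Set $Z_t=-\xi/\eta$, where

$$
\begin{aligned}
\xi_i&=1+B_i, & \eta&=(T\sqrt d)^{-1/2} && \text{if } d\le m^2,\\
\xi_i&=\min\{E_i,\ \theta+2+B_i\}, & \eta&=\sqrt{(\theta+1)/(mT)} && \text{if } d>m^2,
\end{aligned}
$$

and $\theta=\ln(d/m^2)$. Break ties by a fixed order on the actions.

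**Proposition 7.** *On every action set, this perturbed leader has regret at most $6m\min\{T,\sqrt{\Psi T}\}$.*

This is the upper bound in Theorem 1. We prove it in Appendix B.

## 4 Discussion

Theorem 1 identifies how much can be gained by designing the noise of a perturbed leader. The gain over the bound of Neu and Bartók is polynomial when $d$ is polynomially smaller than $m^2$, and at most a constant factor when $d\ge m^3$. In no regime does it reach the minimax rate as $m$ grows.

The result concerns the worst action set. Our construction is probabilistic, its constants are large, and we do not claim that it admits an efficient solver. Particular combinatorial families can have better rates. Some restriction on how the noise uses the losses is also necessary, since unrestricted noise can force any action and thus simulate any learner. Corollary 6 shows that, to improve the rate, the noise must respond to which coordinates incurred the losses.

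## Appendix

Besides the inequalities of Markov, Chebyshev and Hoeffding, we use three standard facts; see Boucheron et al. [2013].

- **Tail bounds.** Suppose that independent events have probabilities summing to $\nu$. At least $r$ of them occur with probability at most $(e\nu/r)^r$. Fewer than $\nu/2$ occur with probability at most $e^{-\nu/8}$. None occurs with probability at most $e^{-\nu}$.
- **Efron–Stein inequality.** If a function of $k$ independent variables changes by at most $a$ when one variable changes, its variance is at most $ka^2/4$.
- **Harris inequality.** Two bounded, coordinatewise nonincreasing functions of independent real variables have nonnegative covariance.

## A Proofs for Section 2

### A.1 Proof of Proposition 2

Let $\tau=0.01$. Subtracting a constant in each slot changes neither quietness nor minimizers, so assume $\min_\alpha Z_j(\alpha)=0$ for every slot $j$. Until the last step we study the untilted objective $\operatorname{dist}(u,w)+\langle Z,x\rangle$.

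**Step 1: The cost of a key.** The cheapest way to depart from the center in key slot $j$ changes the objective by

$$
\pi_j=1+\min_{\alpha\ne w_j}Z_j(\alpha)-Z_j(w_j).
$$

Call the slot irregular if $|\pi_j-1|>\tau$. In that case, either $w_j$ is heavy or all other symbols are heavy. If the slot has $n_j$ heavy symbols, the first event has probability $n_j/q$. The second requires that $n_j=q-1$ and that $w_j$ is the remaining symbol, so its probability is also at most $n_j/q$.

The expected number of irregular slots is thus at most $r/10$. Except with probability $(e/10)^r$, there are fewer than $r$ of them. Fix a center $w$ for which this holds. The remaining parts of the switch are independent of $w$.

Sort the prices as $\pi_{(1)}\le\dots\le\pi_{(n)}$. Then $\pi_{(i)}\ge0.99$ for $i>r$, and $\pi_{(i)}\le1.01$ for $i\le2r$. Subtract from the objective the cost of the cheapest key at distance $r$. For $0\le k\le r$, the cheapest key at distance $r+k$ now costs

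$$
P(k)=\pi_{(r+1)}+\dots+\pi_{(r+k)},
$$

and every word in $F_g$ costs at least $0.99r$.

Extend $P$ to all integers with unit increments outside $\{0,\dots,r\}$, and define

$$
\phi(v)=K^{\max\{k\in\mathbb Z\,:\,P(k)\le v\}}.
$$

This function is positive, nondecreasing and right-continuous. All increments of $P$ lie in $[0.99,1.01]$, so

$$
\phi(v+\tau)\le K\phi(v)\le\phi(v+2). \tag{5}
$$

Give list position $i$ the price $p_i=P(\min\{k\ge0:i\le2^\kappa K^k\})$. For $v\ge0$, exactly $2^\kappa\phi(v)$ positions have price at most $v$. For $v<0$ there are none, and $2^\kappa\phi(v)\le2^\kappa/K<1$. Hence, for all $v$,

$$
2^\kappa\phi(v)-1\ \le\ \#\{i:p_i\le v\}\ \le\ 2^\kappa\phi(v). \tag{6}
$$

**Step 2: The cost of a body.** In this step and the next two, $j$ indexes body slots. For $c\in A^n$, write $c(j)$ for its $j$th symbol. The cheapest body within distance $r$ of $c$ costs $f(c)$, the sum of the $n-r$ smallest values among the $Z_j(c(j))$. Define $\bar f(c)$ in the same way from the values $\min\{Z_j(c(j)),\tau\}$.

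We have $0\le\bar f\le f$ and $\bar f\le n\tau=0.2r$. Changing one symbol changes $\bar f$ by at most $\tau$. Call $c$ *typical* if it has at most $r$ heavy symbols. For typical $c$ we have $f(c)=\bar f(c)$.

Let $\delta(s)$ be the probability that $c\sim\mathcal D_s$ is not typical. Averaged over $s$, the body $c$ is uniform, so $\mathbb E\,\delta(s)\le(e/20)^r$. Define

$$
V^\pm=\min_{i\ge1}\ \big(p_i+f(c_i^\pm)\big).
$$

Except with probability $2(e/20)^r$, both $c_1^+$ and $c_1^-$ are typical. In that case $V^\pm\le0.2r$. Positions beyond $2^\kappa K^r$ have price above $0.99r$ and cannot attain the minimum, so $V^\pm$ is the optimal value over $X_g^\pm$.

**Step 3: The distribution of the optimum.** Define

$$
\Lambda_s(v)=\mathbb E_{c\sim\mathcal D_s}\,\phi\big(v-\bar f(c)\big).
$$

Given $s$ and $\kappa$, the events $\{p_i+f(c_i^+)\le v\}$ are independent. Their probabilities sum to

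$$
M=\mathbb E_{c\sim\mathcal D_s}\,\#\{i:p_i\le v-f(c)\}.
$$

By (6) and $\bar f\le f$, we have $M\le2^\kappa\Lambda_s(v)$.

Both $\phi(v-\bar f(c))$ and the indicator that $c$ is typical are nonincreasing in the independent variables $Z_j(c(j))$. Restricting the expectation to typical $c$ and applying (6) and the Harris inequality gives $M\ge2^\kappa(1-\delta(s))\Lambda_s(v)-1$. Consequently,

$$
\mathbb P(V^+\le v\mid s,\kappa)\le2^\kappa\Lambda_s(v), \tag{7}
$$

$$
\mathbb P(V^+>v\mid s,\kappa)\le\exp\big(1-2^{\kappa-1}\Lambda_s(v)\big)\quad\text{if }\delta(s)\le\tfrac12. \tag{8}
$$

**Step 4: The effect of the signs.** Fix $v$ and a slot $j$. Let $a(\alpha)$ be the expectation of $\phi(v-\bar f(c))$ when slot $j$ is set to $\alpha$ and the other slots are drawn as in $\mathcal D_s$. The function $a$ does not depend on row $j$ of $s$, and

$$
\Lambda_s(v)=\frac1b\sum_{i=1}^b a(i,s_{ji}).
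$$

By (5), $\max a\le K\min a$. Flipping one sign in row $j$ changes $\Lambda_s(v)$ by at most $(K/b)\min a$, and its value is at least $\min a$ both before and after the flip. So $\ln\Lambda_s(v)$ changes by at most $K/b$. The Efron–Stein inequality over the $nb$ signs gives

$$
\operatorname{Var}\big(\log_2\Lambda_s(v)\big)\le\frac{nK^2}{4b\ln^22}\le\gamma^2.
$$

With $G(v)=\mathbb E_s\log_2\Lambda_s(v)$, we obtain for each fixed $v$ that

$$
\mathbb P\big(|\log_2\Lambda_s(v)-G(v)|>20\gamma\big)\le1/400. \tag{9}
$$

**Step 5: Both optima lie in a short interval.** The function $G$ is nondecreasing and right-continuous, and it does not depend on $\kappa$. By (5), $G(v+2)\ge G(v)+\lambda$. Thus $v_k=\min\{v:G(v)\ge k\}$ exists for every integer $k$, and $v_{k+\lambda}\le v_k+2$. Let

$$
D=\lceil20\gamma\rceil+9\le30\gamma,\qquad I_\kappa=[v_{-D-\kappa},\,v_{D-\kappa}].
$$

Fix $\kappa$. At $v=v_{D-\kappa}$, we have $2^\kappa\Lambda_s(v)\ge2^9$ outside the event in (9). By (8) and Markov's inequality for $\delta(s)$,

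$$
\mathbb P(V^+>v_{D-\kappa})\le1/400+e^{-255}+2(e/20)^r.
$$

At each $v<v_{-D-\kappa}$, we have $2^\kappa\Lambda_s(v)\le2^{-9}$ outside the event in (9). Applying (7) and letting $v$ increase to $v_{-D-\kappa}$ gives

$$
\mathbb P(V^+<v_{-D-\kappa})\le1/400+1/512.
$$

For large $r_0$, it follows that $V^+\notin I_\kappa$ with probability at most $0.01$. The same holds for $V^-$, because $-s$ is also uniform.

Averaging the length of the interval over the offset and telescoping,

$$
\mathbb E|I_\kappa|=\frac1\lambda\sum_{k=-D+1}^{D}\ \sum_{\kappa=0}^{\lambda-1}(v_{k-\kappa}-v_{k-\kappa-1})=\frac1\lambda\sum_{k=-D+1}^{D}(v_k-v_{k-\lambda})\le\frac{4D}\lambda\le\frac{120\gamma}{\lambda}.
$$

Hence $|I_\kappa|\le6000\gamma/\lambda=\varepsilon n$, except with probability $0.02$.

**Step 6: Adding the tilt.** The failure probabilities above sum to at most $0.04+(e/10)^r+2(e/20)^r\le0.05$. Outside these events, $V^\pm$ are the optimal values over $X_g^\pm$, both are at most $0.2r$, and $|V^+-V^-|\le\varepsilon n$.

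Now add the term $-\varepsilon h_g$. By (1):

- some word in $X_g^+$ has value at most $V^+-0.9\varepsilon n$;
- every word in $X_g^-$ has value at least $V^-+0.9\varepsilon n$;
- every word in $F_g$ has value at least $0.99r-\varepsilon n$.

The second quantity exceeds the first because $|V^+-V^-|\le\varepsilon n$. The third exceeds the first because $V^+\le0.2r$ and $0.1\varepsilon n\le0.5r$. So all minimizers lie in $X_g^+$. The opposite sign is symmetric. ∎

### A.2 Proof of Proposition 3

Draw $J=600N^2$ independent switches.

A uniform key lies within distance $5r=n/4$ of a given key with probability at most $q^{-n/8}$. For $q=2$ this follows from Hoeffding's bound $e^{-n/8}$. For $q\ge4$ the probability is at most $2^nq^{-3n/4}\le q^{-n/4}$. If $r_0$ is large, then for all $q\ge2$,

$$
J^2q^{-n/8}=600^2(2n)^4q^{4-n/8}\le0.01.
$$

Thus a) holds with probability at least $0.99$, and b) always holds.

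For c), consider the affine functions

$$
Z\mapsto\langle Z,\zeta\rangle+i+\varepsilon j,\qquad \zeta\in\{-1,0,1\}^N,\quad i,j\in\mathbb Z,\quad |i|\le n,\quad |j|\le2n.
$$

This collection does not depend on the sampled switches, and it has $Q\le3^N(N+1)^2$ members. The difference between the values of two words in (3) is always one of these functions. Therefore, two noise vectors with the same pattern of signs in $\{-,0,+\}$ have the same decisive switches.

Any $Q$ affine functions on $\mathbb R^N$ have at most $\sum_{k\le N}2^k\binom Qk$ sign patterns. This follows by induction, since a new hyperplane splits each face that it crosses into three, and the crossed faces correspond to distinct faces of an arrangement in dimension $N-1$. In our case the count is at most $(2Q+1)^N\le e^{2N^2}$.

For each pattern attained by a $0.01$-quiet vector, fix one such vector. By Proposition 2 and Hoeffding's inequality, fewer than $90\%$ of the switches are decisive for it with probability at most $e^{-J/200}=e^{-3N^2}$. A union bound shows that c) fails with probability at most $e^{-N^2}$. Hence some family satisfies all three parts. ∎

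### A.3 Proof of Proposition 4

The number of heavy symbols in a uniform word is a sum of independent indicators with mean above $r/20$. It is less than $r/40$ with probability at most $e^{-r/160}$. By Proposition 3b), the corresponding probability for a probe is at most $e^{-r/160}/0.99\le1/2$.

Suppose that $x^\circ$ has at least $r/40$ heavy symbols and that a minimizer $x$ satisfies $\operatorname{dist}(x,x^\circ)<r/40$. Then $x$ retains one of these symbols. Replace it by the cheapest symbol in its slot. The new word is within distance $3r$ of $x^\circ$, so it belongs to $X$. The distance term increases by $\tau$ and the noise term decreases by more than $\tau$, which contradicts minimality. ∎

### A.4 Proof of Proposition 5

Let

$$
R=\min\{T,\sqrt{T/\varepsilon}\},\qquad \Delta=\lfloor R/2\rfloor,\qquad W=\lceil2\varepsilon\Delta\rceil.
$$

Since $T\ge4$ and $\varepsilon\le1/4$, we have $R\ge4$, and hence $\Delta-1\ge R/6$.

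**The schedule.** We construct one deterministic schedule of moves. It determines a loss sequence for each switch $g\in\mathcal G$ and for each probe $x^\circ$, in which the word $x=(u,y)$ incurs the following losses.

| Move | Switch $g$ with center $w$ | Probe $x^\circ$ |
|---|---|---|
| push | $\operatorname{dist}(u,w)$ | $0.01\operatorname{dist}(x,x^\circ)$ |
| swing with sign $\sigma$ | $(n-\sigma h_g(y))/2$ | $0$ |
| idle | $0$ | $0$ |

Each entry is linear in the encoding of $x$, with coefficients in $[0,1]$. In particular, the swing loss counts the body symbols whose sign differs from $\sigma$.

Let $a_t$ be the number of pushes before round $t$, and let $z_t$ be the sum of the signs of the earlier swings. Let $H_t=\mathbb E\,h_g(y_t)$, where $g$ is uniform in $\mathcal G$ and $y_t$ is the body played against the losses of $g$. The number $H_t$ depends only on the moves before round $t$. Choose move $t$ by the first rule that applies:

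1. If $a_t=\Delta$, idle.
2. If $a_t=0$, or if $Z_t$ fails to be $(a_t/100)$-quiet with probability above $1/20$, push.
3. Otherwise, swing with a sign $\sigma_t$ that satisfies

$$
\sigma_tH_t\le\sigma_t\,\frac{nz_t}{2W}. \tag{10}
$$

**Regret against a probe.** The probe itself has zero loss. Before round $t$, the cumulative loss of $x$ is $(a_t/100)\operatorname{dist}(x,x^\circ)$. The noise is independent of the probe. By Proposition 4, every push after the first therefore costs the learner at least

$$
\frac1{100}\cdot\frac1{20}\cdot\frac12\cdot\frac r{40}=\frac r{160000} \tag{11}
$$

in expectation.

**Regret against a switch.** We first show that $|z_t|\le W$ throughout. Consider a swing round with $z_t=W$. Up to a constant, the learner minimizes

$$
a_t\operatorname{dist}(u,w)-\tfrac W2\,h_g(y)+\langle Z_t,x\rangle
$$

over $X$. The noise is independent of $g$. With probability at least $0.95\cdot0.9=0.855$, the vector $Z_t/a_t$ is $0.01$-quiet and $g$ is decisive for it. On this event, (1) and (4) show that all minimizers would have $h_g\ge0.9n$ if the coefficient $W/2$ were replaced by $\varepsilon a_t$.

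In fact $W/2>\varepsilon a_t$. Strictly increasing this coefficient cannot decrease $h_g$ at a minimizer, as one sees by adding the two optimality inequalities. Therefore

$$
H_t\ge0.855\cdot0.9n-0.145n>n/2,
$$

and (10) forces $\sigma_t=-1$. Symmetrically, $z_t=-W$ forces $\sigma_t=+1$. This proves the claim.

Let $S$ be the number of swings and let $z=z_{T+1}$. Compare the learner with a word whose key is at distance $r$ from $w$, and whose body is $c_1^+$ if $z\ge0$ and $c_1^-$ otherwise. By (4), no key in $X$ is closer to $w$, so pushes contribute nonnegative regret. Summing over swings, we have $\sum_t\sigma_tz_t=(z^2-S)/2$. By (10) and $|z|\le W$, the expected regret is at least

$$
\frac12\Big(n|z|-\sum_t\sigma_tH_t\Big)\ \ge\ \frac12\Big(n|z|-\frac{n(z^2-S)}{4W}\Big)\ \ge\ \frac{nS}{8W}. \tag{12}
$$

**Conclusion.** If the schedule contains $\Delta$ pushes, then (11) gives average regret at least $rR/960000$ over the probes. Otherwise there are no idle rounds, so $S\ge T/2$. Since $W\le1+\varepsilon R$, (12) gives average regret over the switches of at least

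$$
\frac{nT}{16(1+\varepsilon R)}\ \ge\ \frac n{32}\min\Big\{T,\frac T{\varepsilon R}\Big\}\ \ge\ \frac{nR}{32}.
$$

In either case, some fixed loss sequence attains at least the average. ∎

### A.5 Proof of the lower bound in Theorem 1

**Large $m$ and $T\ge4$.** Suppose that $m\ge40r_0$. Take $r=\lfloor m/40\rfloor$ and $b=\lfloor d/(4n)\rfloor$. Then $m/4\le n\le m/2$, $b\ge1$, and $d/8\le nb\le d/4$. After padding with unused coordinates, $X$ is an admissible action set. By Proposition 5, it suffices to show that $\lambda n/\gamma=\Omega(\Psi)$.

If $b<4n$, then $\lambda=1$ and $\gamma\le4\sqrt{n/b}$. Thus $\lambda n/\gamma\ge\sqrt{nb}/4=\Omega(\sqrt d)$. This suffices because $\Psi\le2\sqrt d$ always holds.

If $b\ge4n$, then $\gamma\le2$ and $\lambda\ge\max\{1,\frac14\log_2(b/n)\}$. Since $b/n\ge d/(2m^2)$, we get

$$
\lambda n/\gamma=\Omega\big(m\max\{1,\ln(d/m^2)\}\big)=\Omega(\Psi).
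$$

**The remaining cases.** Here the classical lower bound for prediction with experts suffices, and we recall its proof. Let $k=\min\{T,\lfloor\log_2(d/m)\rfloor\}\ge1$. Take $2^k$ disjoint sets of $m$ coordinates as the actions, indexed by $\{\pm1\}^k$. Use $k$ blocks of $T'=\lfloor T/k\rfloor$ rounds, with zero loss in any remaining rounds.

In each round of block $i$, draw a fair sign and give loss $m$ to the actions whose $i$th sign disagrees with it. Any learner loses $m/2$ per round in expectation. A sum of $T'$ fair signs has expected absolute value at least $\sqrt{T'/2}$, by Khintchine's inequality. The expected regret is therefore at least

$$
\frac{mk}2\sqrt{T'/2}\ \ge\ \frac m4\sqrt{kT}.
$$

If $T<4$, this is at least $mT/8$. If $m$ is bounded by an absolute constant, then $\Psi=O(\lfloor\log_2(d/m)\rfloor)$, and the required bound follows as well. ∎

### A.6 Proof of Corollary 6

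The last argument applies to every learner, so assume $m\ge80r_0$ and $T\ge4$. Construct $X$ with $r=\lfloor m/80\rfloor$ and $b=\lfloor d/(8n)\rfloor$, and use the action set $X\times X$. Draw a switch and a probe independently. A fair coin decides which factor receives the switch losses, and the other factor receives the probe losses.

For a given schedule, all resulting loss sequences agree up to a permutation of the coordinates. Hence $\mu_t$ is determined by the earlier moves. The objective separates over the two factors. The noise on the factor with the switch is independent of the switch, and its distribution $\bar\mu_t$ is the average of the two marginals of $\mu_t$. The same holds for the factor with the probe.

Construct the schedule of Appendix A.4 using $\bar\mu_t$, with $H_t$ averaged also over the coin and the probe. The proofs of (11) and (12) are unchanged. Both factors have nonnegative expected regret, and one of them has expected regret $\Omega(nR)$. Their regrets add, and the parameter calculation in Appendix A.5 changes only by constants. ∎

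## B Proofs for Section 3

We first bound the effect of shifting the bounded noise. Write $\operatorname{TV}$ for the total variation distance between the laws of two random variables.

**Lemma B.1.** *If $B\in\mathbb R^k$ has independent coordinates with density $\cos^2(\pi v/2)$ on $[-1,1]$, then $\operatorname{TV}(B,B+a)\le\frac\pi2\|a\|_2$ for every $a\in\mathbb R^k$.*

*Proof.* The square root $\psi$ of the joint density is Lipschitz. Its partial derivatives are orthogonal in $L^2$, and each has norm $\pi/2$. Integrating along the shift gives

$$
\|\psi(\cdot-a)-\psi\|_2\le\|\langle a,\nabla\psi\rangle\|_2=\tfrac\pi2\|a\|_2.
$$

By Cauchy–Schwarz, $\frac12\int|\psi(\cdot-a)^2-\psi^2|\le\|\psi(\cdot-a)-\psi\|_2$. ∎

### B.1 Proof of Proposition 7

The regret never exceeds $mT$, so assume $T\ge\Psi$. This ensures $\eta\le1$.

Let $x(L,\xi)$ be the minimizer of $\langle\eta L-\xi,x\rangle$. For fixed $\xi$, induction on $T$ gives the be-the-leader inequality [Kalai and Vempala, 2005],

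$$
\sum_{t=1}^T\langle\ell_t,x(L_t,\xi)\rangle-\frac1\eta\langle\xi,x(0,\xi)\rangle\ \le\ \min_{x\in X}\langle L_T-\xi/\eta,\,x\rangle.
$$

We have $\xi\ge0$, and each round's loss lies in $[0,m]$. The regret is therefore at most

$$
\frac{m\,\mathbb E\|\xi\|_\infty}\eta+m\sum_{t=1}^T\operatorname{TV}\big(x(L_{t-1},\xi),\ x(L_{t-1},\xi-\eta\ell_t)\big). \tag{13}
$$

**Case $d\le m^2$.** Applying a function cannot increase total variation. By Lemma B.1, each distance in (13) is at most $\frac\pi2\eta\sqrt d$. Since $\|\xi\|_\infty\le2$, the regret is at most $(2+\pi/2)\,m\sqrt{\Psi T}$.

**Case $d>m^2$.** Fix $t$, let $a=\eta\ell_t\in[0,\eta]^d$, and write

$$
\Phi(E,B)=x\big(L_{t-1},\ \min\{E,\theta+2+B\}\big),
$$

with the minimum taken coordinatewise. We must compare $\Phi(E,B)$ with $\Phi(E-a,B-a)$. We shift one argument at a time.

First condition on $E$, and let $S=\{i:E_i>\theta\}$. For $i\notin S$, the cap is at least $\theta$ both before and after the shift, so the minimum equals $E_i$. Only the coordinates of $B$ in $S$ matter. Since $\mathbb E|S|=de^{-\theta}=m^2$, Lemma B.1 gives

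$$
\operatorname{TV}\big(\Phi(E,B),\ \Phi(E,B-a)\big)\le\tfrac\pi2\eta\,\mathbb E\sqrt{|S|}\le\tfrac\pi2\eta m.
$$

Next condition on $B$. Here we follow the argument of Neu and Bartók [2016]. For $x\in X$, let $C_x=\{v\in\mathbb R^d:\Phi(v,B-a)=x\}$. Lowering a coordinate of $v$ outside the support of $x$ leaves the objective of $x$ unchanged and weakly raises all others, so it preserves membership in $C_x$. Let $a'$ agree with $a$ on the support of $x$ and be zero elsewhere. By memorylessness of the exponential distribution,

$$
\mathbb P(E-a\in C_x)\ \ge\ \mathbb P(E-a'\in C_x)\ \ge\ e^{-\|a'\|_1}\,\mathbb P(E\in C_x)\ \ge\ (1-\eta m)\,\mathbb P(E\in C_x).
$$

This holds for every $x$, so the second shift contributes at most $\eta m$ in total variation.

Each distance in (13) is thus at most $3\eta m$. Finally, $\|\xi\|_\infty\le\theta+3\le3(\theta+1)$, so the regret is at most

$$
\frac{3m(\theta+1)}\eta+3\eta m^2T=6m\sqrt{m(\theta+1)T}=6m\sqrt{\Psi T}.\qquad∎
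$$
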